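# Multi-scale Q-learning: a short convergence proof and a necessary correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent learners that share a reward can be stabilized by giving each its own timescale. The main theorem of Bizon Monroc, Bušić, Dubuc and Zhu states that, in a transition-independent Dec-POMDP, multi-scale Q-learning converges weakly to an equilibrium when the discount factor $\beta$ and an interaction constant $K$ satisfy $K+\beta\le1$. This statement cannot be proved as printed: we give a three-state counterexample. The original argument implicitly takes the value of the smoothed greedy policy to be 1-Lipschitz in the q-table. Writing $L$ for its actual Lipschitz constant, we prove convergence in mean to the set of equilibria under $K+\beta L\le1$. For the logarithmic barrier, and for entropy at high temperature, $L=1$ and we recover the original conclusion on the whole original range of $\beta$. The proof consists of two lemmas and an induction on the agents. It stays in discrete time and invokes no stochastic approximation theorem.

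## 1 Introduction

In cooperative multi-agent reinforcement learning, the easiest scheme to deploy lets each agent run a single-agent algorithm on its own observations. Its analysis is delicate, because every agent changes the rewards that the others see. Motivated by wind farm control, Bizon Monroc et al. [3] address this with multi-scale Q-learning (MQL), in which the agents learn at separated rates.

Their convergence argument extends the weak convergence theory of Kushner and Yin [9] to many timescales and then to asynchronous updates, before checking its hypotheses for MQL. The last step [3, Appendix A.5] asserts that a certain Bellman map is $(K+\beta)$-Lipschitz. This requires the value of the smoothed greedy policy to be nonexpansive. That property is known to fail for Boltzmann policies, for which Asadi and Littman [1] exhibit multiple fixed points.

Other multi-scale results do not directly cover MQL. The ODE analyses in [5, 10, 8] treat martingale noise and square-summable rates. Chandak, Haque and Bambos [7] obtain finite-time bounds through Moreau envelopes, for two timescales, strict contractions and a Markov chain that does not depend on the iterates. Blaser and Zhang [4] allow nonexpansive maps and Markovian noise on one timescale.

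Our ingredients are classical. Freezing the slow variables and arguing from the fastest scale to the slowest comes from [5, 10]. We remove the Markovian noise with a Poisson equation, as in [2]. The boundary case adapts the argument on extremal coordinates of Tseng, Bertsekas and Tsitsiklis [11]; see also [6].

**Contributions of the paper**

- We give a **short, self-contained convergence proof** for MQL. It needs no interpolated processes, limit ODEs, tightness, reflection terms or changes of clock. The rates need not be square summable.
- We show that **Theorem 1 of [3] is false for general regularizers**, so its hypotheses have to be corrected.
- We identify regularizers for which **the original condition $\beta\le1-K$ suffices**, including the case of equality, where the contraction argument is unavailable.

Section 2 sets up the model. Section 3 states the theorem and the counterexample, and Section 4 applies the theorem to common regularizers. The proof of convergence occupies Appendices A.1 to A.3.

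## 2 Preliminaries: local learners with a shared reward

### 2.1 Transition-independent Dec-POMDP

There are $M$ agents, with finite local state spaces $S_i$ and action spaces $A_i$. They share a reward $r(s,a)$ with $|r|\le R$, discounted by $\beta\in(0,1)$. We write $c$ or $c^i$ for a local pair $(s^i,a^i)$. Norms are maximum norms, and tables are multiplied entrywise. The first two assumptions are those of [3].

**Assumption 2.1.** *The transition kernel factorizes as $P(s,a,s')=\prod_iP^i(s^i,a^i,s'^i)$.*

**Assumption 2.2.** *Under each local policy of full support, the local state chain is irreducible and aperiodic.*

Given a table $q$ on $S_i\times A_i$, the smoothed greedy policy and its value are

$$\phi(q)(\cdot\mid s^i)=\arg\max_{\rho}\big[\rho^Tq(s^i,\cdot)+\tau\nu^i_{s^i}(\rho)\big],\qquad v(q,s^i)=\phi(q)(\cdot\mid s^i)^Tq(s^i,\cdot).$$

Here $\rho$ ranges over distributions on $A_i$ and $\tau>0$. As in [3], the regularizers $\nu^i_{s^i}$ are smooth and strongly concave, and $\phi$ gives every action positive probability. Strong concavity makes $\phi$ Lipschitz.

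Fix $D\ge R/(1-\beta)$, and set $H_i=[-D,D]^{S_i\times A_i}$ and $H=\prod_iH_i$. Let $L$ be the least constant such that

$$|v(q,s^i)-v(q',s^i)|\le L\|q-q'\|\qquad\text{for all } i,\ s^i\in S_i,\ q,q'\in H_i. \tag{1}$$

### 2.2 Q-functions and equilibria

For $Q=(Q^1,\dots,Q^M)\in H$, let each agent follow $\phi(Q^i)$. The global state chain is then irreducible. Denote its transition matrix by $P_Q$ and its invariant law by $d_Q$. In the stationary regime the local pairs are independent, with laws $\mu^i_Q$. By continuity and compactness, $\mu^i_Q(c)\ge\lambda$ for some $\lambda>0$ and all $i,c,Q$. Define

$$\bar r^i(Q)(c)=\sum_{c^{-i}}r(c,c^{-i})\prod_{j\ne i}\mu^j_Q(c^j),\qquad T^i(Q)(c)=\bar r^i(Q)(c)+\beta\sum_{s'\in S_i}P^i(c,s')\,v(Q^i,s').$$

The map $T^i$ is continuous and sends $H$ into $H_i$, since $R+\beta D\le D$.

The q-function of agent $i$ is its expected discounted reward from a local pair, with the other agents started in their stationary regime. A product policy is an *equilibrium* if each local policy is the image under $\phi$ of its own q-function.

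The other agents remain stationary and independent of agent $i$. Its q-function under $\phi(Q)$ is therefore the unique solution of the policy evaluation equation with kernel $P^i$ and reward $\bar r^i(Q)$. The table $Q^i$ solves this equation exactly when $T^i(Q)=Q^i$. Accordingly, put

$$\mathcal E_i=\{Q\in H:\ T^j(Q)=Q^j\text{ for all }j\ge i\},\qquad \mathcal E_{M+1}=H.$$

On the compact set $\mathcal E_i$, agents $i,\dots,M$ play smoothed best responses. In particular, $\mathcal E_1$ is the set of equilibrium q-values. By Brouwer's theorem, any choice of $Q^{<i}=(Q^1,\dots,Q^{i-1})$ can be completed to a point of $\mathcal E_i$.

## 3 Convergence of the multi-scale iterates

At time $k$, agent $i$ draws its action from $\phi(Q^i_k)(\cdot\mid s^i_k)$ and updates

$$Q^i_{k+1}(c)=Q^i_k(c)+\alpha^i_k(c)\,\mathbf 1\{c^i_k=c\}\big[r(s_k,a_k)+\beta v(Q^i_k,s^i_{k+1})-Q^i_k(c)\big]. \tag{2}$$

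In [3, Assumption A.8], the rate is the average of a function $f^i$ between successive visits to $c$. Write $\eta^i_k=\int_k^{k+1}f^i$. We read the conditions of [3, Assumption A.5] on these sequences, so that the agents' rates are compared at the same time $k$. As in the proof in [3], rates do not exceed one.

**Assumption 3.1.** *The numbers $\eta^i_k\in(0,1]$ satisfy*

$$\eta^i_k\to0,\qquad\sum_k\eta^i_k=\infty,\qquad\eta^i_{k+1}/\eta^i_k\to1,\qquad\eta^j_k/\eta^i_k\to0\ \text{ for }j<i.$$

*The rate $\alpha^i_k(c)$ is the mean of $\eta^i_l$ over $k'<l\le k$, where $k'$ is the last visit to $c$ before time $k$, or $-1$ if there is none.*

Each update is a convex combination of numbers in $[-D,D]$, so iterates started in $H$ stay there.

### 3.1 Interaction structure and main theorem

The interaction condition bounds the change in an agent's expected reward when it perturbs its table and the faster agents respond.

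**Assumption 3.2.** *There is $K\in(0,1)$ such that, for every $i$ and all $Q,Q'\in\mathcal E_{i+1}$ with $Q^{<i}=Q'^{<i}$,*

$$\|\bar r^i(Q)-\bar r^i(Q')\|\le K\|Q^i-Q'^i\|.$$

This is Assumption 3.1 of [3], in the form in which it is used in [3, Appendix A.5]. The set $\mathcal E_{i+1}$ is the graph of the response map called $Z^{\ge i+1}$ there.

**Theorem 1.** *Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, let $Q_0\in H$, and suppose that $K+\beta L\le1$. Then*

$$\mathbb E\operatorname{dist}(Q_k,\mathcal E_1)\to0.$$

*Whenever the equilibrium is unique, $Q_k$ therefore converges in mean, and hence weakly, to its q-values $Q^*$, and $\phi(Q^*)$ is that equilibrium. Uniqueness holds if $K+\beta L<1$.*

The idea is to watch agent $i$ over a window in which its rates add up to a large constant. The slower agents barely move, the faster ones are close to their best responses by induction, and the noise nearly cancels. What remains is a damped fixed point iteration for a single $(K+\beta L)$-Lipschitz map.

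### 3.2 Corrections to the original statement

Theorem 1 changes two hypotheses of [3, Theorem 1]. The first change is minor. The condition $D>R/\beta$ is used in [3] to keep the iterates in $H$, but this calls for $D\ge R/(1-\beta)$, as the constant reward $R$ shows. The printed condition implies ours when $\beta\le1/2$.

The second change is the factor $L$. It cannot be dropped, even for one agent whose reward depends only on the state. In that case the interaction condition holds trivially for every $K$.

**Proposition 1.** *There is a one-agent problem with three states, two actions, a reward depending only on the state, and regularizers as in Section 2.1, with the following properties. All four assumptions and both conditions on $D$ hold, and $K+\beta<1$. Yet, for some $Q_0\in H$ and $\delta>0$,*

$$\mathbb P\big(\operatorname{dist}(Q_k,\mathcal E_1)\ge\delta\text{ for all }k\big)\ge1/2.$$

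These iterates do not converge weakly to any equilibrium, deterministic or random. The construction is in Appendix A.5.

## 4 Application to common regularizers

Adding a constant to $q(s^i,\cdot)$ leaves the policy unchanged and adds that constant to $v(q,s^i)$. So the partial derivatives of $v$, when it is differentiable, sum to one. If they are positive, then $L=1$.

**Corollary 1.** *Let the four assumptions hold and let $Q_0\in H$. Suppose that each $v(\cdot,s^i)$ is continuously differentiable on $H_i$, with positive partial derivatives in the entries $q(s^i,\cdot)$. If $\beta\le1-K$, the equilibrium is unique and $Q_k$ converges in mean to its q-values.*

The proof is in Appendix A.4. In the examples below we fix a state, and write $q_a$ for the entries and $\rho_a$ for the action probabilities.

**Logarithmic barrier.** Let $\nu(\rho)=\sum_a\log\rho_a$. The optimality condition is $q_a+\tau/\rho_a=\ell$, where $\ell>\max_aq_a$ solves $\sum_a\tau/(\ell-q_a)=1$. Multiplying by $\rho_a$ and summing gives $v=\ell-\tau|A_i|$. Hence

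$$\partial v/\partial q_a=\rho_a^2\Big/\sum_b\rho_b^2>0,$$

and Corollary 1 applies at every temperature.

**Entropy.** Let $\nu(\rho)=-\sum_a\rho_a\log\rho_a$. Then

$$\partial v/\partial q_a=\rho_a\big(1+(q_a-v)/\tau\big)=\rho_a\big(1+\log\rho_a+\nu(\rho)\big).$$

The first expression shows that Corollary 1 applies when $\tau\ge2D$. The second gives $L\le1+2\log\max_i|A_i|$ at every temperature, which can be used in Theorem 1.

## 5 Conclusion

The convergence of multi-scale Q-learning follows from one noise estimate and one property of damped fixed point iterations, applied to each agent in turn. The condition $\beta\le1-K$ of [3] is sufficient when the smoothed value is nonexpansive. For general regularizers it is insufficient, and $\beta L\le1-K$ is a valid replacement. Our counterexample uses specially built regularizers, and we do not settle whether the iterates can also avoid all equilibria under plain entropy regularization.

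## A Appendix: proofs

### A.1 Averaging the noise

Define the error $e^i_k$ by

$$Q^i_{k+1}=Q^i_k+\eta^i_k\,\mu^i_{Q_k}\big(T^i(Q_k)-Q^i_k\big)+e^i_k, \tag{3}$$

and set

$$b^i_k=|\eta^i_{k+1}-\eta^i_k|+\mathbb E\|\alpha^i_k-\eta^i_k\|+\eta^i_k\,\mathbb E\|Q_{k+1}-Q_k\|.$$

**Lemma 1.** *Under Assumptions 2.1, 2.2 and 3.1, we have $\mathbb E\|Q^i_{k+1}-Q^i_k\|=O(\eta^i_k)$ and $b^i_k=o(\eta^i_k)$. Moreover, with $C$ independent of the rates,*

$$\mathbb E\max_{n\le m\le N}\Big\|\sum_{k=n}^{m-1}e^i_k\Big\|\le C\Big(\sum_{k=n}^{N}(\eta^i_k)^2\Big)^{1/2}+C\sum_{k=n}^{N-1}b^i_k. \tag{4}$$

*Proof.* There are finitely many entries, so fix $i$ and $c$ and drop them from the notation.

Action probabilities are bounded below on $H$. By irreducibility, given any past, $c$ is visited within $|S_i|$ steps with probability bounded below. Thus $\mathbb P(k-k'>m)\le C\sigma^m$ for some $\sigma\in(0,1)$, and

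$$\mathbb E|\alpha_k-\eta_k|\le C\sum_{m=0}^k\sigma^m|\eta_{k-m}-\eta_k|. \tag{5}$$

Since $\eta_{k+1}/\eta_k\to1$, the ratio $\eta_{k-m}/\eta_k$ tends to 1 for fixed $m$ and is $O(\sigma^{-m/2})$ uniformly in $k$. By dominated convergence, (5) is $o(\eta_k)$. The bracket in (2) is bounded by $2D$, so the first two claims follow.

Write the increment in (2) as $\alpha_kU_k$, and let $\mathcal F_k$ be the history up to and including $s_k$. Then $\mathbb E[U_k\mid\mathcal F_k]=g(Q_k,s_k)$, where $g$ is Lipschitz in $Q$ and has stationary mean

$$\bar g(Q)=\sum_sd_Q(s)g(Q,s)=\mu^i_Q(c)\,\big(T^i(Q)-Q^i\big)(c).$$

As $P_Q$ is irreducible, we can define $h(Q,\cdot)=(I-P_Q+\mathbf 1d_Q)^{-1}g(Q,\cdot)$. It solves $h-P_Qh=g-\bar g$. By Cramer's rule, $d_Q$ and $h$ are bounded and Lipschitz on $H$. With $h_k=h(Q_k,s_k)$, the variables

$$\Delta_k=U_k-\bar g(Q_k)+h(Q_k,s_{k+1})-h_k$$

are therefore bounded martingale differences. Now $e_k=\alpha_kU_k-\eta_k\bar g(Q_k)$ equals

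$$\eta_k\Delta_k+(\eta_kh_k-\eta_{k+1}h_{k+1})+\Big[(\eta_{k+1}-\eta_k)h_{k+1}+(\alpha_k-\eta_k)U_k+\eta_k\big(h_{k+1}-h(Q_k,s_{k+1})\big)\Big].$$

Sum over $k$. Doob's $L^2$ inequality for the first term and telescoping for the second give the square root in (4). The bracket has expected absolute value at most $Cb_k$. □

### A.2 Iterates without noise

Let $B=[-D,D]^d$, and let $G:B\to B$ be $\gamma$-Lipschitz with $\gamma\le1$. A *run* of $G$ is a finite sequence in $B$ of the form

$$p_{k+1}=p_k+\eta_k\mu_k\big(G(p_k)-p_k\big),\qquad n\le k<N,$$

with arbitrary steps $\eta_k\in(0,1]$ and weights $\mu_k\in[\lambda,1]^d$. Its *duration* is $\sum\eta_k$.

Suppose that $q_k\in B$ starts from $q_n=p_n$ and obeys the same recursion with added errors $e_k$. Since $p\mapsto G(p)-p$ is 2-Lipschitz, the discrete Grönwall inequality gives

$$\|q_N-p_N\|\le\exp\Big(2\sum\eta_k\Big)\max_{n\le m\le N}\Big\|\sum_{k=n}^{m-1}e_k\Big\|. \tag{6}$$

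**Lemma 2.** *For every $\varepsilon>0$ there is $t\ge1$, depending only on $\varepsilon,\gamma,\lambda$ and $B$, such that every run of duration at least $t$, with steps at most $1/t$, satisfies $\|G(p_N)-p_N\|\le\varepsilon$.*

*Proof.* The map $G$ has a fixed point by Brouwer's theorem. For any fixed point $p^*$, we have, coordinate by coordinate,

$$\|p_{k+1}-p^*\|\le\big(1-(1-\gamma)\lambda\eta_k\big)\|p_k-p^*\|. \tag{7}$$

If $\gamma<1$, then $\|G(p_N)-p_N\|\le4De^{-(1-\gamma)\lambda t}$ and we are done. The rest of the proof is needed only for $\gamma=1$.

First fix $G$, and let $V$ be the distance to its fixed point set. By (7), $V$ is nonincreasing along runs. We claim that, for any $\varepsilon'>0$, the runs in the statement end with $V\le\varepsilon'$ once $t$ is large.

Otherwise, take runs ending with $V>\varepsilon'$ along a sequence $t\to\infty$. Since $V\le2D$, each has a piece of duration between 1 and 2 on which $V$ drops by $O(1/t)$. Choose a fixed point nearest to the start of that piece. Along a subsequence, these fixed points converge to some $p^*$ and the ends of the pieces converge to some $q$. Put $\delta=V(q)>0$. By (7), the whole piece lies within $\delta+o(1)$ of $p^*$, and so $\|q-p^*\|=\delta$.

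Call a coordinate $c$ *tight* if $|q(c)-p^*(c)|=\delta$. At such a coordinate, $G(q)(c)=q(c)$. To see this, suppose by symmetry that $q(c)=p^*(c)+\delta$, so that $G(q)(c)\le q(c)$. If the inequality is strict, choose $\theta\in(0,1)$ such that $G(p)(c)-p(c)\le-\theta$ whenever $\|p-q\|\le3D\theta$. For large $t$, a final part of the piece with duration in $[\theta/2,\theta]$ stays in this neighborhood. Along it, coordinate $c$ falls by at least $\lambda\theta^2/2$ and ends at $p^*(c)+\delta+o(1)$. This contradicts the fact that the piece lies within $\delta+o(1)$ of $p^*$.

For small $\zeta>0$, consider the nonempty compact convex set

$$Y=\{y\in B:\ \|y-p^*\|\le\zeta,\ \|y-q\|\le\delta-\zeta\}.$$

If $y\in Y$, then $\|G(y)-p^*\|\le\zeta$. At a tight coordinate,

$$|G(y)(c)-q(c)|=|G(y)(c)-G(q)(c)|\le\delta-\zeta.$$

At any other coordinate, $|G(y)(c)-q(c)|\le\zeta+|p^*(c)-q(c)|\le\delta-\zeta$, since $\zeta$ is small. So $G$ maps $Y$ into itself and has a fixed point there. This contradicts $V(q)=\delta$ and proves the claim.

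It remains to make $t$ independent of $G$. Let $t_G$ be given by the claim for $\varepsilon'=\varepsilon/5$. If $G'$ is uniformly close enough to $G$, apply (6) to a final part of a run of $G'$ with duration in $[t_G,t_G+1]$. This shows that the run ends within $2\varepsilon/5$ of a fixed point of $G$, and hence that $\|G'(p_N)-p_N\|\le\varepsilon$. By the Arzelà–Ascoli theorem, finitely many such neighborhoods cover all 1-Lipschitz self-maps of $B$. Take the largest of the corresponding $t_G$. □

### A.3 Proof of Theorem 1

We use the following consequence of compactness twice. If $F,F'\ge0$ are continuous on a compact set and $F$ vanishes wherever $F'$ does, then

$$\text{for every }\theta>0\text{ there is }C_\theta\text{ such that }F\le\theta+C_\theta F'. \tag{8}$$

We prove that $\mathbb E\operatorname{dist}(Q_k,\mathcal E_i)\to0$ by downward induction on $i$. This is trivial for $i=M+1$. Assume it for $i+1$.

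For $x\in\prod_{j<i}H_j$ and $q\in H_i$, complete $(x,q)$ to a point $Q\in\mathcal E_{i+1}$ and set $G_x(q)=T^i(Q)$. By Assumption 3.2 and (1), this value does not depend on the completion, and $G_x$ is a $(K+\beta L)$-Lipschitz self-map of $H_i$. The map $(x,q)\mapsto G_x(q)$ is continuous, because its graph is a continuous image of the compact set $\mathcal E_{i+1}$.

Fix $\varepsilon>0$ and take $t$ from Lemma 2. For large $N$, let $n$ be the largest index with $\sum_{k=n}^{N-1}\eta^i_k\ge t$. This sum is at most $t+1$, and $n\to\infty$ as $N\to\infty$. Freeze the slower agents at $x=Q_n^{<i}$. By Lemma 1 and the separation of the rates,

$$\max_{n\le k\le N}\mathbb E\|Q_k^{<i}-x\|=O\Big(\sum_{j<i}\sum_{k=n}^{N-1}\eta^j_k\Big)\to0.$$

The function $\|T^i(Q)-G_x(Q^i)\|$ vanishes wherever $\operatorname{dist}(Q,\mathcal E_{i+1})+\|Q^{<i}-x\|$ does. So (8) and the induction hypothesis give

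$$\max_{n\le k\le N}\mathbb E\|T^i(Q_k)-G_x(Q^i_k)\|\to0. \tag{9}$$

On each sample path, let $(p_k)$ be the run of $G_x$ started at $Q^i_n$, with steps $\eta^i_k$ and weights $\mu^i_{Q_k}$. By (3), $Q^i_k$ obeys the same recursion with errors

$$e^i_k+\eta^i_k\mu^i_{Q_k}\big(T^i(Q_k)-G_x(Q^i_k)\big).$$

Their largest partial sum over the window tends to zero in mean, by Lemma 1 and (9). Hence (6) gives $\mathbb E\|Q^i_N-p_N\|\to0$. For large $N$, Lemma 2 gives $\|G_x(p_N)-p_N\|\le\varepsilon$ on every path. Using (9) once more,

$$\limsup_N\mathbb E\|T^i(Q_N)-Q^i_N\|\le\varepsilon.$$

As $\varepsilon$ is arbitrary, the function $\operatorname{dist}(Q,\mathcal E_{i+1})+\|T^i(Q)-Q^i\|$ tends to zero in mean along the iterates. It vanishes only on $\mathcal E_i$, so (8) completes the induction.

Finally, let $Q\ne Q'$ belong to $\mathcal E_1$, and let $i$ be the first index at which they differ. Then $Q^i$ and $Q'^i$ are distinct fixed points of the same map $G_x$. This is impossible when $K+\beta L<1$. □

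### A.4 Proof of Corollary 1

Since $L=1$, only uniqueness remains to be shown. Take $Q,Q'$ and $i$ as in the previous paragraph, and put $u=Q^i-Q'^i$. Exchanging $Q$ and $Q'$ if necessary, assume that $\delta=\|u\|=\max_cu(c)>0$. If $u(c)=\delta$, then

$$\delta\le K\delta+\beta\sum_{s'}P^i(c,s')\big[v(Q^i,s')-v(Q'^i,s')\big].$$

By the mean value theorem, each bracket is an average of $u(s',\cdot)$ with positive weights. As $K+\beta\le1$, it follows that $u(s',\cdot)\equiv\delta$ whenever $P^i(c,s')>0$. By irreducibility $u\equiv\delta$, and so $\phi(Q^i)=\phi(Q'^i)$.

Replacing $Q^i$ by $Q'^i$ in $Q$ thus changes no policy. The resulting point lies in $\mathcal E_{i+1}$ and has the same $\bar r^i$ as $Q$. Comparing it with $Q'$ in Assumption 3.2 gives $\bar r^i(Q)=\bar r^i(Q')$. The fixed point equations then yield $\delta=\beta\delta$, a contradiction. □

### A.5 Proof of Proposition 1

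We make two differences of q-values behave like an oscillator of Wilson–Cowan type [12].

**The problem.** Let $S=\{1,2,3\}$ and $A=\{+1,-1\}$. Action $+1$ leads to state 1, and action $-1$ leads from $s$ to $\min(s+1,3)$. Let $r(1)=1$ and $r(2)=r(3)=-1$, so that the reward of the next state equals the current action. Assumptions 2.1, 2.2 and 3.2 hold with $K=1/2$. Take $\tau=1$, a small $\beta\le1/3$, and $D>1/\beta$. Both conditions on $D$ hold.

Set $\psi_1=\psi_2=2\tanh$ and $\psi_3=\beta\tanh$. Choose smooth functions $\pi_s:\mathbb R\to(0,1)$ with positive derivative, equal to the logistic function outside a compact set, and such that

$$2\pi_s(2\beta+\beta^3z)-1=\beta\psi_s(z)\qquad\text{for }|z|\le6.$$

Define $\nu_s(\rho)=-\int_{1/2}^{\rho(+1)}\pi_s^{-1}(u)\,du$. This regularizer is smooth, and it is strongly concave because $\pi_s'$ is bounded. Near each end of the simplex it equals the entropy up to a constant. Its policy is

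$$\phi(Q)(+1\mid s)=\pi_s\big(Q(s,+1)-Q(s,-1)\big).$$

**The drift.** Change coordinates by

$$Q(s,a)=r(s)+\beta a+\beta^3y(s,a),\qquad z_s=y(s,+1)-y(s,-1).$$

On the cube $\|y\|\le3$ we have $v(Q,s)=r(s)+\beta^2\psi_s(z_s)+\beta^3\bar y(s)$, where $\bar y(s)$ is the policy average of $y(s,\cdot)$. So (2) moves $y(s,a)$ towards $\psi_{s'}(z_{s'})+\beta\bar y(s')$, where $s'$ is the next state. This target lies in $[-3,3]$, so the cube is invariant.

On the cube, all action probabilities are $1/2+O(\beta)$. Hence $\mu_Q(1,\pm1)=1/4+O(\beta)$ and $\mu_Q(2,\pm1)=1/8+O(\beta)$. Here and below, the constants in $O(\beta)$ are absolute. The drift of $z=(z_1,z_2)$ in (3) is therefore $F(z)+O(\beta)$, where

$$F(z)=\Big(\tfrac14(2\tanh z_1-2\tanh z_2-z_1),\ \tfrac18(2\tanh z_1-z_2)\Big).$$

The only zero of $F$ is the origin. Indeed, a zero with $z_1>0$ has $z_2=2\tanh z_1>0$ and $z_1=z_2-2\tanh z_2<z_2$. Then $z_1=2\tanh z_1-2\tanh z_2<0$, which is absurd. The case $z_1<0$ is symmetric, and $z_1=0$ forces $z_2=0$.

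The origin is also repelling. For the positive definite form $W(z)=2z_1^2-3z_1z_2+4z_2^2$, direct computation gives

$$\nabla W\cdot F=W/8+O(\|z\|^4).$$

Fix a small $\kappa>0$, independent of $\beta$, such that $\nabla W\cdot F\ge\kappa/8$ when $2\kappa\le W\le3\kappa$. For small $\beta$, the drift does not vanish on the compact set

$$\mathcal C=\{\|y\|\le3,\ W(z)\ge\kappa\}.$$

So $\mathcal C$ is at positive distance from $\mathcal E_1$.

**The iterates stay in $\mathcal C$.** Start in the cube with $W=3\kappa$, and take $\eta_k=1/(k+k_0)$ with $k_0\ge1/\beta$. Assumption 3.1 holds. Since $\eta_{k-m}-\eta_k\le m(m+1)\eta_k^2$, inequality (5) gives $b_k\le C\eta_k^2$, with $C$ independent of $k_0$. By (4),

$$\mathbb E\sup_m\Big\|\sum_{k<m}e_k\Big\|\to0\qquad\text{as }k_0\to\infty.$$

Let $z^{(k)}$ be the value of $z$ at time $k$, and let $\xi^{(k)}$ be the contribution of $e_0+\dots+e_{k-1}$ to it. Given $\beta$, choose $k_0$ so that $\sup_k\|\xi^{(k)}\|\le\beta$ with probability at least $1/2$. On this event, $w_k=z^{(k)}-\xi^{(k)}$ satisfies $w_{k+1}=w_k+\eta_k(F(w_k)+O(\beta))$. Since $\eta_k\le\beta$ and $\|w_k\|\le7$,

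$$W(w_{k+1})-W(w_k)=\eta_k\big(\nabla W(w_k)\cdot F(w_k)+O(\beta)\big).$$

For small $\beta$, this increment is nonnegative when $2\kappa\le W(w_k)\le3\kappa$, and it is always at least $-\kappa$. By induction, $W(w_k)\ge2\kappa$ for all $k$. Hence $W(z^{(k)})\ge2\kappa-O(\beta)\ge\kappa$, and the iterates remain in $\mathcal C$. □
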